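\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ff}{\mathbf{f}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A Littlewood--Offord bound and the local law for L\'evy matrices]
{A quadratic Littlewood--Offord bound and the local law at the optimal
scale for L\'evy matrices with symmetrically distributed entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study real symmetric $n\times n$ matrices with i.i.d.\ entries whose
distribution is symmetric and has a regularly varying tail of index
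$-\alpha$, $0<\alpha<2$. It is shown that, in any bounded part of the
normalized spectrum, the number of eigenvalues in an interval $I$ differs
from the value predicted by the limiting distribution by at most
$\varepsilon n|I|$, outside an event of probability $Ce^{-cn|I|}$. Thus the
local law and the Wegner estimate hold down to the scale $1/n$ of the
eigenvalue spacing. There are no exceptional values of $\alpha$ or of the
energy, and the entries may be discrete. The proof rests on a bound of
Littlewood--Offord type for quadratic forms generated by resolvents.
\end{abstract}

\maketitle

The purpose of this paper is to determine the local density of eigenvalues
of heavy-tailed symmetric random matrices. Our starting point is the note
of G\"otze and Zaitsev \cite{GZ}, where H\"older's inequality reduces the
Littlewood--Offord problem, with no moment assumptions, to infinitely
divisible distributions. We combine this reduction with a symmetrization
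argument and obtain a bound for quadratic forms which remains sharp on
intervals of length $1/n$.

Let $X$ be a real random variable. We assume throughout that
\begin{equation}\label{ass}
\begin{gathered}
X\text{ has a symmetric distribution, and }\P(|X|>u)\\
\text{is regularly varying at infinity with index }-\alpha,\quad 0<\alpha<2.
\end{gathered}
\end{equation}
Fix numbers $b_n>0$ such that $n\P(|X|>b_n)\to1$. The \emph{L\'evy matrix}
$H$ is the symmetric $n\times n$ matrix whose entries on and above the
diagonal are independent copies of $X/b_n$. Let $\cN(I)$ be the number of
its eigenvalues in a set $I$, counted with multiplicity. Ben Arous and
Guionnet \cite{BAG} proved that the measures $n^{-1}\E\,\cN(\cdot)$
converge weakly to a probability measure $\mu$ depending on $\alpha$ only.
This is the only result on L\'evy matrices that we use. The measure $\mu$
has a continuous density $\rho$, and $\rho(0)>0$ (see \cite{BDG},
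\cite{BCC}; both facts also follow from our proof). The \emph{local law}
is the relation $\cN(I)\approx n\mu(I)$ for intervals shrinking with~$n$.

For Wigner matrices with light tails, the local law at the scale $1/n$ is
due to Erd\H os, Schlein and Yau \cite{ESY}. L\'evy matrices, introduced
by Cizeau and Bouchaud \cite{CB}, behave differently. The diagonal entries
of their resolvents remain random in the limit, and for $\alpha<1$ the
spectrum is expected to split into a delocalized and a localized part
(see \cite{BG1}, \cite{ABL} for rigorous results). For symmetric stable
entries, Bordenave and Guionnet \cite{BG1} proved the local law away from
a finite set of energies, on intervals of length $n^{-a}$ up to logarithmic
factors, with $a=a(\alpha)\le1/2$. Aggarwal, Lopatto and Yau \cite{ALY},
building on \cite{BG2}, reached the scale $1/n$ in two regimes, where they
established complete delocalization and GOE statistics for stable entries
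perturbed by a variable of finite variance. In the first regime
$1<\alpha<2$ and the energy is non-zero. In the second the energy is small
and $\alpha$ avoids a countable set (see also Louvaris \cite{Lou}). We know
of no local law at this scale outside these regimes, in particular of none
at large energies for $\alpha<1$.

The obstacle is a problem of Littlewood--Offord type. By Schur's formula,
a diagonal entry of the resolvent is the reciprocal of a shifted quadratic
form in one row of $H$. If eigenvectors are localized, the imaginary part
of this form is very small. One then has to show that its real part falls
into an interval of length $1/n$ with probability $O(1/n)$. The general
quadratic Littlewood--Offord inequalities (Costello, Tao and Vu \cite{CTV},
Kwan and Sauermann \cite{KS}) give at best the order $n^{-1/2}$. The finer
arithmetic methods of Vershynin \cite{Ver} and Campos et al.\ \cite{CJMS}
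were developed for light tails.

We need some notation. The letters $c$ and $C$ denote positive constants
which may change from line to line. They may depend on the law of $X$, on
the sequence $(b_n)$ and on the parameters declared to be fixed, but not
on~$n$. Put
$$
\gamma=\alpha/2,\qquad \beta=(1+\gamma)/2,\qquad\text{so that }
0<\gamma<\beta<1.
$$
By $\xi=(\xi_1,\dots,\xi_n)$ we denote a vector of independent copies of
$X/b_n$. The form $\langle x,y\rangle=\sum x_jy_j$ is bilinear, also for
complex vectors, and $\|\cdot\|$ is the Euclidean or the operator norm.
Inequalities between symmetric matrices are understood in the sense of
quadratic forms. The principal submatrix of $A$ with index set $J$ is
denoted by $A_J$. Complex powers are principal ones. The concentration
function of a distribution $F$ on the line is
$Q(F,\lambda)=\sup_xF\{[x,x+\lambda]\}$.

The following inequality is classical (see \cite{Ess} and
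\cite[Chapter~III]{Pet}).

\begin{lemma}\label{lE}
If $D$ is an infinitely divisible distribution on the line with L\'evy
spectral measure $\Lambda$, then
$Q(D,\lambda)\le C\big(\Lambda\{|x|\ge\lambda\}\big)^{-1/2}$ for all
$\lambda>0$, with an absolute constant $C$.
\end{lemma}

We also use standard consequences of Karamata's theorem and Potter's
bounds \cite[Chapter~1]{BGT}. We have $b_n=n^{1/\alpha+o(1)}$. There is
$u_0>0$ such that $\P(|X|\le u_0/2)\ge1/2$ and, for large $n$,
\begin{equation}\label{rv1}
n\P(\sigma\le|\xi_1|\le2\sigma)\ge c\,\sigma^{-\gamma},
\qquad u_0/b_n\le\sigma\le1 .
\end{equation}
For every fixed $p>\gamma$,
\begin{equation}\label{rv2}
n\,\E\min(1,u\xi_1^2)\le C(1+u^p),\qquad u\ge0 .
\end{equation}
(For $u\ge b_n^2$ this follows from $n\le Cb_n^{2p}$.) Finally, the
measures $n\min(1,u)\,\P(\xi_1^2\in du)$ converge weakly to
$\gamma\min(1,u)u^{-\gamma-1}du$. Therefore,
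\begin{equation}\label{rv3}
n\,\E\big(1-e^{-w\xi_1^2}\big)\to\Gamma(1-\gamma)\,w^\gamma
\end{equation}
uniformly on bounded subsets of the half-plane $\re w\ge0$.
\medskip

Our main result is the following.

\begin{theorem}\label{t1}
Assume \eqref{ass} and fix $E_0,\varepsilon>0$. There exist $c,C>0$ such
that, for all $n$ and all intervals $I\subset[-E_0,E_0]$,
\begin{equation}\label{main}
\P\big(|\cN(I)-n\mu(I)|>\varepsilon n|I|\big)\le Ce^{-cn|I|}.
\end{equation}
\end{theorem}

Thus $\cN(I)/(n|I|)\to\rho(E)$ in probability whenever $I$ shrinks to a
point $E$ and $n|I|\to\infty$. Since $\cN(I)$ is an integer, the last
condition cannot be dropped. A first consequence is a Wegner estimate.

\begin{corollary}\label{c1}
Assume \eqref{ass} and fix $E_0$. For all intervals $I\subset[-E_0,E_0]$
and all $u\ge Cn|I|$, we have $\P(\cN(I)\ge u)\le Ce^{-cu}$. In
particular,
$$
\E\,\cN(I)\le Cn|I|\qquad\text{if }|I|\ge1/n .
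$$
\end{corollary}

Indeed, let $M=1+\max\{\rho(E):|E|\le E_0+1\}$ and $2Mn|I|\le u\le n$.
Enlarge $I$ to an interval of length $u/(2Mn)$ and apply \eqref{main} with
$\varepsilon=1$ and with $E_0+1$ in place of $E_0$.

Applying \eqref{main} to the $O(n^2)$ intervals with endpoints in
$n^{-1}\mathbf Z$, we get a statement which is uniform in $I$.

\begin{corollary}\label{c2}
Assume \eqref{ass} and fix $E_0,\varepsilon>0$. With probability at least
$1-C/n$, the inequality $|\cN(I)-n\mu(I)|\le\varepsilon n|I|$ holds
simultaneously for all intervals $I\subset[-E_0,E_0]$ with
$|I|\ge Cn^{-1}\log n$.
\end{corollary}

Applying \eqref{main} to the intervals $[-\ell,\ell]$ with
$\ell=(1\pm\varepsilon)k/(2\rho(0)n)$, we locate the small singular values.

\begin{corollary}\label{c3}
Assume \eqref{ass} and fix $0<\varepsilon<1$. Let $\sigma_k$ be the $k$-th
smallest singular value of the non-normalized matrix $b_nH$. Then
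$$
\P\Big(\Big|\frac{2\rho(0)\,n\,\sigma_k}{k\,b_n}-1\Big|>\varepsilon\Big)
\le Ce^{-ck},\qquad 1\le k\le cn .
$$
\end{corollary}

For non-symmetric matrices with entries of finite variance, the order of
the intermediate singular values was studied in \cite{Wei}, \cite{PF}.

Theorem~\ref{t1} is deduced from the next bound, in which the matrices are
non-random.

\begin{theorem}\label{t2}
Assume \eqref{ass} and fix $L\ge1$. There exist $K,C\ge1$ with the
following property. Let $\eta\ge K/n$, and let $A,B$ be real symmetric
$n\times n$ matrices such that
\begin{equation}\label{ward}
A^2+B^2\le\eta^{-1}A .
\end{equation}
Put $R=A-iB$ and suppose that $L^{-1}\le|R_{jj}|\le L$ for at least $n/L$
indices~$j$. Then
\begin{equation}\label{cf}
e^{-t\eta}\,\big|\E\exp\big(-t\langle R\xi,\xi\rangle\big)\big|
\le Ct^{-2},\qquad t\ge1 .
\end{equation}
\end{theorem}

Condition \eqref{ward} holds, with equality, for every matrix
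$R=(\eta+iY)^{-1}$ with real symmetric $Y$. It implies
$0\le A\le\eta^{-1}$. Integration of \eqref{cf} in $t$ gives
$|\E(\lambda+ix+\langle R\xi,\xi\rangle)^{-1}|\le C$ for $\lambda\ge\eta$
and real $x$. Taking real parts, we obtain, under the conditions of
Theorem~\ref{t2}, the small ball estimate
$$
\sup_x\P\big(|\langle B\xi,\xi\rangle-x|\le\lambda,\
\langle A\xi,\xi\rangle\le\lambda\big)\le C\lambda,\qquad\lambda\ge\eta .
$$

The proof of Theorem~\ref{t2} distinguishes two cases. If $A$ is
non-degenerate on many blocks of coordinates, we argue as in \cite{GZ}.
The use of blocks is in the spirit of Hal\'asz \cite{Hal} and of Ferber,
Jain and Zhao \cite{FJZ}. Otherwise \eqref{ward} forces $B$ to be, on a
large set of coordinates, nearly the sum of a diagonal matrix and a matrix
of bounded rank. Here we use a variant of Weyl differencing. The usual
symmetrization inequality for quadratic forms (G\"otze \cite{G79}, see also
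\cite{CTV}) discards the diagonal, whereas our variant retains it.

In the proof of Theorem~\ref{t1}, the limiting equation is that of
\cite{BAG}, \cite{BCC}, \cite{BG1}, and the descent from large to small
scales follows the general plan of \cite{ESY}. The exponential bound comes
from an exchangeability argument related to Chatterjee's method \cite{Ch}.
No stability of the limiting equation is needed, and this is why there are
no exceptional parameters. On the other hand, the proof gives no explicit
dependence of the constants on $\varepsilon$ and $E_0$. It says nothing
beyond Corollary~\ref{c1} about intervals much shorter than $1/n$, so we do
not obtain a lower bound for the least singular value.
\medskip

We begin the proofs with the comparison with an infinitely divisible law.

\begin{lemma}\label{lH}
Let $A\ge0$ and $\tau>0$. Suppose that $J_1,\dots,J_q$ are disjoint sets of
$k$ indices each, and that $A_{J_l}\ge\tau$ for all $l$. Then, with an
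absolute constant $C$,
$$
\E\exp\big(-\langle A\xi,\xi\rangle\big)\le
\Big(\frac{C}{q\,\P(|\xi_1|\ge\tau^{-1/2})}\Big)^{k/2}.
$$
\end{lemma}

\noindent{\bf Proof.} Let $\phi$ be the characteristic function of $\xi_1$.
Then $|\phi|\le\widehat D:=\exp(-\frac12(1-\phi^2))$. The function
$\widehat D^{\,q}$ is the characteristic function of the compound Poisson
law $D^q$ with spectral measure $\frac q2\mathcal L(\xi_1-\xi_2)$. Let $w$
be a centered Gaussian vector with covariance $2A$. By H\"older's
inequality,
$$
\E e^{-\langle A\xi,\xi\rangle}=\E\prod_{j=1}^n\phi(w_j)
\le\prod_{l=1}^q\Big(\E\prod_{j\in J_l}\widehat D^{\,q}(w_j)\Big)^{1/q}.
$$
If $Y$ has $k$ independent coordinates with law $D^q$, then the $l$-th
expectation on the right equals
$$
\E e^{-\langle A_{J_l}Y,Y\rangle}\le\big(\E e^{-\tau Y_1^2}\big)^k
\le\big(C\,Q(D^q,\tau^{-1/2})\big)^k .
$$
It remains to apply Lemma~\ref{lE} and the inequality
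$\P(|\xi_1-\xi_2|\ge\lambda)\ge\frac12\P(|\xi_1|\ge\lambda)$. $\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{t2}.} Put
$$
F(t)=\E e^{-t\langle R\xi,\xi\rangle},\qquad k=\lceil16/\gamma\rceil,\qquad
K=32kL^2,
$$
and also $\tau=t^{-1/2}$, $\sigma=(20Lt)^{-1/2}$. Since $|F|\le1$ and
$\eta\ge1/n$, we may assume that $t$ and $n$ are large. If
$\sigma<u_0/b_n$, then $t\ge cb_n^2\ge n^{1+c}$, and the factor
$e^{-t\eta}$ alone gives \eqref{cf}. So we assume that $\sigma\ge u_0/b_n$.
In particular, $\log t\le C\log n$.

Let $S_0$ be the set of indices with $L^{-1}\le|R_{jj}|\le L$. Take a
maximal family of disjoint $k$-element sets $J\subset S_0$ with
$A_J\ge\tau$. If it covers at least half of $S_0$, then it has at least
$n/(2kL)$ members. Lemma~\ref{lH}, applied to $tA$, and \eqref{rv1} give
$$
|F(t)|\le\E e^{-t\langle A\xi,\xi\rangle}\le Ct^{-\gamma k/8}\le Ct^{-2}.
$$
It remains to consider the case where there is a set $S_1\subset S_0$,
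$|S_1|\ge n/(2L)$, none of whose $k$-element subsets satisfies
$A_J\ge\tau$.
\smallskip

\emph{The structure of $B$.} Let $u_j$ be the $j$-th column of $A^{1/2}$.
There is a subspace $V$ such that $\dim V<k$ and
\begin{equation}\label{dist}
\dist(u_j,V)^2\le k\tau,\qquad j\in S_1 .
\end{equation}
This is clear if the vectors $u_j$, $j\in S_1$, span a space of dimension
less than $k$. Otherwise choose a $k$-element set $J\subset S_1$ maximizing
the Gram determinant $\det A_J$. Since $\tr A_J^{-1}>1/\tau$, there is
$j_0\in J$ with $(A_J^{-1})_{j_0j_0}>1/(k\tau)$. Let $V$ be spanned by the
$u_j$, $j\in J\setminus\{j_0\}$. Then $\dist(u_{j_0},V)^2<k\tau$, and by
maximality no $u_j$, $j\in S_1$, is farther from $V$ than $u_{j_0}$.

Since $B^2\le\eta^{-1}A$, we can write $B=A^{1/2}M$ with
$\|M\|\le\eta^{-1/2}$. Let $\Pi$ be the orthogonal projection onto $V$, and
put
$$
T=A^{1/2}\Pi M,\qquad N=B-T=A^{1/2}(1-\Pi)M .
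$$
The matrix $T$ has rank less than $k$ and norm at most $1/\eta$. Hence
$\sum_j|T_{jj}|\le k/\eta$. Also $\sum_j\|\Pi u_j\|^2=\tr\Pi A\le k/\eta$.
Consequently, the inequality $|T_{jj}|+\|\Pi u_j\|^2\le1/(4L)$ fails for at
most $8kL/\eta\le n/(4L)$ indices. Removing them from $S_1$, we get a set
$S$ with $|S|\ge n/(4L)$. For $j\in S$ and large $t$, \eqref{dist} gives
$$
|R_{jj}+iN_{jj}|\le A_{jj}+|T_{jj}|\le\frac1{4L}+k\tau\le\frac1{2L}.
$$
Moreover, $\sum_lN_{jl}^2\le k\tau/\eta$ by \eqref{dist}, and
$\sum_lB_{jl}^2\le A_{jj}/\eta\le L/\eta$ by \eqref{ward}. Thus
\begin{equation}\label{rows}
\frac1{2L}\le|N_{jj}|\le2L,\qquad
\sum_{l=1}^n\big(\tau^{-1}N_{jl}^2+T_{jl}^2\big)\le Cn,\qquad j\in S .
\end{equation}

\emph{Symmetrization.} Let $\xi'$ be an independent copy of $\xi$, and put
$s=\xi+\xi'$, $d=\xi-\xi'$. Then
$$
|F(t)|^2=\E\exp\Big(it\langle Bs,d\rangle-\frac t2\langle Ad,d\rangle
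-\frac t2\langle As,s\rangle\Big).
$$
The law of $(\xi_j,\xi_j')$ is invariant under the maps
$(x,x')\mapsto(x',x)$ and $(x,x')\mapsto(-x',-x)$. The first changes only
the sign of $d_j$, and the second only the sign of $s_j$. Therefore, given
all the moduli $|s_j|$, $|d_j|$, the $2n$ signs may be regarded as
independent Rademacher variables. Write
$e^{-t\langle Ad,d\rangle/2}=\E_we^{i\langle w,d\rangle}$, where $w$ is an
independent centered Gaussian vector with covariance $tA$. Averaging over
the signs of $d$, we obtain
\begin{equation}\label{sym}
|F(t)|^2\le\E\prod_{j=1}^n\big|\cos\big(|d_j|(t(Bs)_j+w_j)\big)\big| .
\end{equation}

\emph{The choice of coordinates.} Call an index $j$ \emph{active} if both
$|s_j|$ and $|d_j|$ lie in $[\sigma/2,3\sigma]$. This is so if
$\sigma\le|\xi_j|\le2\sigma$ and $|\xi_j'|\le\sigma/2$. By \eqref{rv1}, the
indices are active independently, with a common probability which is at
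least $ct^{\gamma/2}/n$. Let $m=\lceil\log^2t\rceil$. We claim that, with
probability at least $1-2^{-m}$, there is a set $J\subset S$ of $m$ active
indices such that
\begin{equation}\label{good}
\sum_{j,l\in J,\ j\ne l}\big(\tau^{-1}N_{jl}^2+T_{jl}^2\big)\le Cm^3 .
\end{equation}

To see this, take $m$ disjoint subsets of $S$, each of size
$\nu\ge cn/m$. The number of active indices in one subset is binomial, with
mean at least $ct^{\gamma/2}/m\ge4m$. By Chebyshev's inequality, it is at
least $m$ with probability at least $3/4$. On this event choose $m$ of the
active indices at random. The resulting set $J$ is uniformly distributed
among the $m$-element parts of the subset. By \eqref{rows}, the conditional
mean of the sum in \eqref{good} is at most
$\frac{m(m-1)}{\nu(\nu-1)}\,\nu\,Cn\le Cm^3$. By Markov's inequality, the
sum is at most three times this bound with conditional probability at least
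$2/3$. Hence each subset contains a suitable $J$ with probability at least
$1/2$, independently of the other subsets. The claim follows.
\smallskip

\emph{The diagonal terms.} Fix moduli for which such a set $J$ exists. Fix
also $w$ and the signs of $s_l$, $l\notin J$. The signs $\epsilon_l$ of
$s_l$, $l\in J$, remain random. For $j\in J$, the argument of the cosine in
\eqref{sym} is $a_j+h_j\epsilon_j+p_j+r_j$, where $a_j$ is fixed,
$h_j=t|d_j||s_j|N_{jj}$, and
$$
p_j=t|d_j|\sum_{l\in J}T_{jl}|s_l|\epsilon_l,\qquad
r_j=t|d_j|\sum_{l\in J\setminus\{j\}}N_{jl}|s_l|\epsilon_l .
$$
By \eqref{rows} and the choice of $\sigma$, we have
$1/(160L^2)\le|h_j|\le0.9$. Therefore, for every real $a$,
\begin{equation}\label{gain}
\E|\cos(a+h_j\epsilon_j)|\le\Big(\frac{1+|\cos2h_j|}2\Big)^{1/2}
\le1-3\varkappa ,
\end{equation}
where $\varkappa>0$ depends only on $L$.

Note that $t|d_j||s_l|\le1$ for $j,l\in J$. Thus \eqref{good} gives
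$|r_j|\le Cm^2t^{-1/4}\le\varkappa$ for large $t$, and $|p_j|\le Cm^2$. The
vector $(p_j)_{j\in J}$ varies in a fixed subspace of dimension less than
$k$. So its values are within distance $\varkappa$, in the maximum norm,
of a fixed set $\mathcal V$ of at most $Cm^{2k}$ points. Hence the product
in \eqref{sym} does not exceed
$$
\sum_{v\in\mathcal V}\ \prod_{j\in J}
\big(|\cos(a_j+v_j+h_j\epsilon_j)|+2\varkappa\big).
$$
In each term the factors are independent. Using \eqref{gain}, we conclude
that
$$
|F(t)|^2\le2^{-m}+Cm^{2k}(1-\varkappa)^m\le Ct^{-4}.\qquad\square
$$

\medskip
For the proof of Theorem~\ref{t1} we need three more lemmas. Fix $E_0$ and
let $\mathcal Z$ be the rectangle of points $\zeta=\eta-iE$ with
$0\le\eta\le1$, $|E|\le E_0$. For $\eta>0$ put $R=(\zeta+iH)^{-1}$. Define
$R'$ in the same way for the matrix $H$ without its first row and column,
and complete $R'$ by a zero first row and column. Both $R$ and $R'$ satisfy
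\eqref{ward} with equality. In particular,
\begin{equation}\label{ward2}
\sum_l|R_{jl}|^2=\eta^{-1}\re R_{jj}.
\end{equation}
Now let $\xi$ be the first column of $H$. It is independent of $R'$, and we
write $\E_1$ for the expectation with respect to $\xi$. Schur's formulas
read
\begin{equation}\label{schur}
R_{11}=\big(\zeta+i\xi_1+\langle R'\xi,\xi\rangle\big)^{-1},\qquad
R_{jj}-R'_{jj}=R_{j1}^2/R_{11}.
\end{equation}
The second of them and \eqref{ward2} give the deterministic bound
\begin{equation}\label{stab}
\sum_{j=1}^n|R_{jj}-R_{jj}'|\le\eta^{-1}.
\end{equation}

For $\re w\ge0$ put
$\ff(w)=(w^\gamma,\re w^\beta,\re w)\in\mathbf C\times\mathbf R^2$. We
identify this space with $\mathbf R^4$. Note that
\begin{equation}\label{sector}
\re w^p\ge\cos(\pi p/2)\,|w|^p,\qquad 0<p<1 .
\end{equation}
We shall follow the vectors
$$
\by=\frac1n\sum_{j=1}^n\ff(R_{jj}),\qquad
\by'=\frac1n\sum_{j=1}^n\ff(R'_{jj}).
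$$
The complex coordinates of vectors $\by,\by',\bv$ are denoted by $y,y',v$.
The last coordinate of $\by$ is the Poisson integral
$$
\cP_n(E,\eta)=\frac1n\int\frac{\eta\,\cN(dx)}{(x-E)^2+\eta^2}.
$$
The same integral with $\mu$ in place of $n^{-1}\cN$ is denoted by
$\cP(E,\eta)$.

Let $\Omega$ be the set of $\bv\in\mathbf C\times[0,\infty)^2$ with
$v\ne0$ and $|\arg v|\le\pi\gamma/2$. It always contains $\by$. Introduce
the compact sets
$$
\Omega_L=\{\bv\in\Omega:\ |v|\ge1/L,\ \|\bv\|\le L\},\qquad L\ge1 .
$$
Finally, for $\zeta\in\mathcal Z$ and $\re v>0$, put
\begin{gather*}
\varphi_p(\zeta,v)=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}
\exp\big(-t\zeta-\Gamma(1-\gamma)t^\gamma v\big)\,dt,\\
\Phi=(\varphi_\gamma,\re\varphi_\beta,\re\varphi_1),\qquad
\Psi(\zeta,\bv)=\|\bv-\Phi(\zeta,v)\| .
\end{gather*}
These functions are continuous up to the line $\eta=0$, and the $\varphi_p$
are analytic in $v$.

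\begin{lemma}\label{lrow}
For any $L\ge1$ and $\varepsilon>0$, there is $K$ such that the conditions
$\zeta\in\mathcal Z$, $n\eta\ge K$ and $\by'\in\Omega_L$ imply
$$
\|\E_1\ff(R_{11})-\Phi(\zeta,y')\|\le\varepsilon,\qquad
\E_1\|\ff(R_{11})\|\le C .
$$
\end{lemma}

\noindent{\bf Proof.} The second inequality follows from the first one and
\eqref{sector}. To prove the first, consider any sequence of admissible
$n$, $\zeta$, $R'$ with $n\eta\to\infty$. Then $n\to\infty$. By
\eqref{sector},
\begin{equation}\label{mom}
\frac1n\sum_j|R'_{jj}|^\gamma\ge\frac1L,\qquad
\frac1n\sum_j|R'_{jj}|^\beta\le C .
\end{equation}
If a constant $u$ is large enough, the indices with
$|R'_{jj}|\notin[1/u,u]$ contribute at most
$u^{-\gamma}+Cu^{\gamma-\beta}\le1/(2L)$ to the first average. So at least
$n/(2Lu^\gamma)$ indices satisfy $1/u\le|R'_{jj}|\le u$, and
Theorem~\ref{t2} applies to $F(t)=\E_1e^{-t\langle R'\xi,\xi\rangle}$.

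The form $\langle R'\xi,\xi\rangle$ does not involve $\xi_1$. Hence, by
\eqref{schur},
$$
\E_1R_{11}^p=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}e^{-t\zeta}\,
\E e^{-it\xi_1}\,F(t)\,dt,\qquad p\in\{\gamma,\beta,1\}.
$$
By Theorem~\ref{t2}, the integrand is dominated by
$Ct^{p-1}\min(1,t^{-2})$. So is the integrand in $\varphi_p(\zeta,y')$.
Since $\E e^{-it\xi_1}\to1$, it suffices to show that, for fixed $t$,
\begin{equation}\label{pt}
F(t)-\exp\big(-\Gamma(1-\gamma)t^\gamma y'\big)\to0 .
\end{equation}

Fix $u\ge1$. We have $\limsup\P(\max_j|\xi_j|>u)\le u^{-\alpha}$. The
variables $\bar\xi_j=\xi_j\mathbf 1\{|\xi_j|\le u\}$ are centered, and
$\E\bar\xi_j^2\le Cu^2/n$ by \eqref{rv2}. Using \eqref{ward2} for $R'$, we
get
$$
\E_1\Big|\sum_{j\ne l}R'_{jl}\bar\xi_j\bar\xi_l\Big|^2
\le\frac{Cu^4}{n^2}\sum_{j,l}|R'_{jl}|^2\le\frac{Cu^4L}{n\eta}\to0 .
$$
Thus the off-diagonal part of $\langle R'\xi,\xi\rangle$ tends to zero in
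probability. Both the form and its diagonal part have non-negative real
parts. Therefore,
$$
F(t)-\prod_j(1-g_j)\to0,\qquad\text{where }\
g_j=\E_1\big(1-e^{-tR'_{jj}\xi_j^2}\big).
$$
Take $p\in(\gamma,\beta)$. By \eqref{rv2}, $n|g_j|\le C(1+|R'_{jj}|^p)$.
Hence $\sum|g_j|\le C$ by \eqref{mom}, and $\max|g_j|\to0$ because
$|R'_{jj}|\le1/\eta\le n$. So the product equals $\exp(-\sum g_j)+o(1)$. We
apply \eqref{rv3} to the indices with $|R'_{jj}|\le u$ and \eqref{mom} to
the others. This gives
$$
\limsup\Big|\sum_jg_j-\Gamma(1-\gamma)t^\gamma y'\Big|\le Cu^{p-\beta}.
$$
Letting $u\to\infty$, we obtain \eqref{pt}. $\square$
\medskip

The next lemma turns this information on conditional means into an
exponential bound.

\begin{lemma}\label{ldev}
Fix $L\ge1$ and $\varepsilon>0$. For all $n$ and all $\zeta\in\mathcal Z$
with $\eta>0$,
$$
\P\big(\by\in\Omega_L,\ \Psi(\zeta,\by)\ge\varepsilon\big)
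\le Ce^{-cn\eta}.
$$
\end{lemma}

\noindent{\bf Proof.} We may assume that $n\eta$ is large. Choose
$0<r\le\min(\varepsilon/12,1/(10L))$ so that, for every
$\zeta\in\mathcal Z$, the values of $\Phi(\zeta,\cdot)$ at two points of
$\Omega_{2L}$ at distance at most $5r$ differ by at most $\varepsilon/8$.
The set $\{\bv\in\Omega_L:\Psi(\zeta,\bv)\ge\varepsilon\}$ is covered by at
most $C$ balls of radius $r$ with centers in this set. It suffices to
estimate $\P(\|\by-\bv\|\le r)$ for one such center $\bv$.

For a small fixed $\theta>0$, the function $\ff_\theta(w)=\ff(w+\theta)$ is
Lipschitz on the half-plane $\re w\ge0$, and $\|\ff_\theta-\ff\|\le r$
there. Define $\by_\theta,\by_\theta'$ as $\by,\by'$, with $\ff_\theta$ in
place of $\ff$. Put $U=\|\by_\theta-\bv\|$ and $U'=\|\by'_\theta-\bv\|$. By
\eqref{stab},
$$
|U-U'|\le\delta:=C/(n\eta)\le r .
$$
Let $\mathbf e\in\mathbf R^4$ be the unit vector in the direction of
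$\bv-\Phi(\zeta,v)$, and let
$$
Z=\big\langle\mathbf e,\ \ff_\theta(R_{11})-\Phi(\zeta,v)\big\rangle
-\varepsilon/2 .
$$
If $U'\le4r$, then $\|\by'-\bv\|\le5r$ and $\by'\in\Omega_{2L}$.
Lemma~\ref{lrow}, with parameters $2L$ and $\varepsilon/8$, shows that in
this case
\begin{equation}\label{drift}
\E_1Z\le r+\varepsilon/8+\varepsilon/8-\varepsilon/2\le0,\qquad
\E_1|Z|\le C .
\end{equation}

Let $2r\le h\le3r$ and $G(h)=\P(U\le h)$. The variables $R_{jj}$ are
exchangeable, and $U$ is a symmetric function of them. Therefore,
\begin{align*}
\E Z\mathbf 1\{U\le h\}&=\E\big(\langle\mathbf e,\by_\theta-\Phi(\zeta,v)
\rangle-\varepsilon/2\big)\mathbf 1\{U\le h\}\\
&\ge(\varepsilon-3r-\varepsilon/2)\,G(h)\ge\varepsilon G(h)/4 .
\end{align*}
On the other hand,
$$
Z\mathbf 1\{U\le h\}\le Z\mathbf 1\{U'\le h\}
+|Z|\,\mathbf 1\{|U'-h|\le\delta\}.
$$
The variable $U'$ does not depend on $\xi$. Hence \eqref{drift} yields
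$$
\varepsilon G(h)/4\le C\,\P(|U'-h|\le\delta)
\le C\big(G(h+3\delta)-G(h-3\delta)\big).
$$
It follows that $G(h+3\delta)\ge(1+c)\,G(h-3\delta)$. We use this for
$h=2r+3\delta,\,2r+9\delta,\dots$, as long as $h\le3r$. Since $G\le1$, we
get $G(2r)\le Ce^{-c/\delta}\le Ce^{-cn\eta}$. Finally,
$\|\by-\bv\|\le r$ implies $U\le2r$. $\square$

\begin{lemma}\label{lroot}
There is $L_0$ such that all zeros of $\Psi$ in $\mathcal Z\times\Omega$
belong to $\mathcal Z\times\Omega_{L_0}$. For each $\zeta\in\mathcal Z$,
the function $\Psi(\zeta,\cdot)$ has finitely many zeros in $\Omega$.
\end{lemma}

\noindent{\bf Proof.} On $\Omega$ we have
$|\varphi_\gamma(\zeta,v)|\le C/\re v\le C/|v|$. So $|v|\le C$ at any zero.
Let $\Theta$ be a positive stable variable with
$\E e^{-w\Theta}=\exp(-\Gamma(1-\gamma)w^\gamma)$, $\re w\ge0$. Since
$\re v^{1/\gamma}\ge0$, for $\eta>0$ we have
$\varphi_\gamma(\zeta,v)=\E(\zeta+v^{1/\gamma}\Theta)^{-\gamma}$. By
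\eqref{sector},
$$
\re\varphi_\gamma(\zeta,v)\ge
c\,\E\big(|\zeta|+|v|^{1/\gamma}\Theta\big)^{-\gamma}\ge c
\qquad\text{if }|v|\le C .
$$
By continuity, the final lower bound holds for $\eta=0$ too. So $|v|\ge c$
at any zero. The other two coordinates of a zero are continuous functions
of $(\zeta,v)$, and hence are bounded. Finally, $v-\varphi_\gamma(\zeta,v)$
is analytic for $\re v>0$ and is not identically zero. It therefore has
finitely many zeros in a compact subset of this half-plane. $\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{t1}.} First consider a fixed
$\eta_1\in(0,1]$. By \cite{BAG}, $\E\,\cP_n(E,\eta_1)\to\cP(E,\eta_1)$,
uniformly for $|E|\le E_0$. By \eqref{stab}, a change of one of the $n$
independent vectors $(H_{jl})_{l\le j}$ changes $\cP_n(E,\eta_1)$ by at
most $2/(n\eta_1)$. The bounded differences inequality gives, for fixed
$\eta_1$ and $\varepsilon$,
\begin{equation}\label{global}
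\P\big(|\cP_n(E,\eta_1)-\cP(E,\eta_1)|>\varepsilon\big)\le Ce^{-cn},
\qquad|E|\le E_0 .
\end{equation}

\emph{Descent to small scales.} Let $|E|\le E_0$ and $1/n\le\eta\le1$.
Write $\by(h)$ for the vector $\by$ at the point $\zeta=h-iE$. By
\eqref{ward2}, $|\partial_hR_{jj}|=|(R^2)_{jj}|\le h^{-1}\re R_{jj}$.
Together with \eqref{sector}, this gives
\begin{equation}\label{lip}
|\partial_hy(h)|\le C|y(h)|/h,\qquad
\|\partial_h\by(h)\|\le C\|\by(h)\|/h .
\end{equation}

For $h=1$ we have $|R_{jj}|\le1$. Hence $\|\by(1)\|\le2$ and
$|y(1)|\ge c\,\cP_n(E,1)$. Since $\cP(E,1)\ge c$, inequality \eqref{global}
provides a constant $L\ge2L_0$ such that
\begin{equation}\label{start}
\P\big(\by(1)\notin\Omega_{L/2}\big)\le Ce^{-cn}.
\end{equation}
By Lemma~\ref{lroot} and compactness, there is $\delta_0>0$ such that
$\Psi(\zeta,\bv)\ge\delta_0$ whenever $\zeta\in\mathcal Z$,
$\bv\in\Omega_L$, and either $|v|=1/L$ or $\|\bv\|=L$.

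Fix $\delta\in(0,\delta_0]$. Apply Lemma~\ref{ldev}, with parameters $2L$
and $\delta/2$, at all points $h_l=(1+\theta)^l\eta\le1$, $l\ge0$. Here
$\theta>0$ is a small constant. The sum of the exceptional probabilities is
at most $Ce^{-cn\eta}$. Suppose that $\by(h)\in\Omega_L$ and
$\Psi(h-iE,\by(h))\ge\delta$ for some $h\in[\eta,1]$. If $\theta$ is small
enough, then \eqref{lip} and the uniform continuity of $\Psi$ on
$\mathcal Z\times\Omega_{2L}$ show that the exceptional event occurs at the
nearest point $h_l\le h$. Consequently, outside the exceptional events, a
path $\by(h)$ which starts at $h=1$ in $\Omega_{L/2}$ cannot leave
$\Omega_L$. In view of \eqref{start}, with probability at least
$1-Ce^{-cn\eta}$,
\begin{equation}\label{path}
\by(h)\in\Omega_L\quad\text{and}\quad\Psi(h-iE,\by(h))<\delta
\qquad\text{for all }h\in[\eta,1].
\end{equation}

\emph{Identification of the limit.} Fix $E_*\in[-E_0,E_0]$. By
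Lemma~\ref{lroot}, the function $\Psi(-iE_*,\cdot)$ has finitely many
zeros. Let $\varepsilon>0$ be so small that the closed balls of radius
$\varepsilon$ around them are disjoint. By compactness, there are
$\delta\in(0,\delta_0]$ and $\eta_1\in(0,1]$ with the following property.
If $|E-E_*|\le\eta_1$, $0\le h\le\eta_1$, $\bv\in\Omega_L$ and
$\Psi(h-iE,\bv)<\delta$, then $\bv$ lies in one of these balls.

Let $|E-E_*|\le\eta_1$ and $\eta\le\eta_1$. On the event \eqref{path}, the
continuous path $\by(h)$, $\eta\le h\le\eta_1$, stays in a single ball.
Hence $|\cP_n(E,\eta)-\cP_n(E,\eta_1)|\le2\varepsilon$. By \eqref{global},
\begin{equation}\label{loc}
\P\big(|\cP_n(E,\eta)-\cP(E,\eta_1)|>3\varepsilon\big)\le Ce^{-cn\eta}.
\end{equation}
For $\eta<1/n$ this bound is trivial. Letting $n\to\infty$ with $\eta$
fixed, we see that $|\cP(E,\eta)-\cP(E,\eta_1)|\le3\varepsilon$.

Finitely many of these neighborhoods of points $E_*$ cover $[-E_0,E_0]$,
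and $E_0$ is arbitrary. Therefore $\cP(E,\eta)$ converges locally uniformly
as $\eta\to0$. So $\mu$ has a continuous density $\rho$, and the limit is
$\pi\rho(E)$. The argument also shows that $\pi\rho(E_*)$ is the last
coordinate of a zero of $\Psi(-iE_*,\cdot)$. For $E_*=0$ we have
$\varphi_\gamma(0,v)=c/v$, so that $v>0$ at such a zero, and $\rho(0)>0$.

The same finite covering and \eqref{loc} yield the following conclusion.
For any $E_0,\varepsilon>0$ there is $\eta_0>0$ such that
\begin{equation}\label{pois}
\P\big(|\cP_n(E,\eta)-\pi\rho(E)|>\varepsilon\big)\le Ce^{-cn\eta},
\qquad|E|\le E_0,\quad0<\eta\le\eta_0 .
\end{equation}

\emph{Passage to intervals.} Fix $\varepsilon>0$ and let
$M=\max_{|E|\le E_0}\rho(E)$. There exist $\varepsilon'>0$ and a finite set
of points $(a,h)$, $h>0$, with the following property. If a measure $\nu$
and a number $r\in[0,M]$ satisfy
\begin{equation}\label{fin}
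\Big|\int\frac{h\,\nu(dx)}{(x-a)^2+h^2}-\pi r\Big|\le\varepsilon'
\end{equation}
at all these points, then the $\nu$-measures of both $(-1,1)$ and $[-1,1]$
differ from $2r$ by at most $\varepsilon$. Indeed, otherwise there would be
counterexamples $(\nu_k,r_k)$, with $r_k\to r$, whose Poisson integrals
converge to $\pi r$ on a dense subset of the upper half-plane. By Harnack's
inequality and the uniqueness of the Herglotz representation, $\nu_k$ would
converge vaguely to $r\,dx$, which is a contradiction.

Let $I\subset[-E_0,E_0]$ have center $E$ and length $2\ell>0$. Let $\nu$ be
the image of $(n\ell)^{-1}\cN$ under the map $x\mapsto(x-E)/\ell$. The
integral in \eqref{fin} is then equal to $\cP_n(E+a\ell,h\ell)$. Suppose
that $\ell\le\ell_0$, where $\ell_0$ is a small constant. By \eqref{pois},
with $E_0+1$ in place of $E_0$, and by the continuity of $\rho$, all the
inequalities \eqref{fin} hold with $r=\rho(E)$ outside an event of
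probability $Ce^{-cn\ell}$. In this case
$|\cN(I)-2n\ell\rho(E)|\le\varepsilon n\ell$. For small $\ell_0$ we also
have $|\mu(I)-2\ell\rho(E)|\le\varepsilon\ell$. This proves \eqref{main}
for $|I|\le2\ell_0$. A longer interval is a disjoint union of a bounded
number of intervals with lengths between $\ell_0$ and $2\ell_0$, so
\eqref{main} holds in general. $\square$

\end{document}
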